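\documentclass[runningheads]{llncs}
\usepackage[ruled,lined,linesnumbered]{algorithm2e}
\usepackage{amsmath,amssymb,amsfonts,booktabs}

\def\CTVM{{\mathsf{CTVM}}}
\def\IM{{\mathsf{IM}}}
\def\IC{{\mathsf{IC}}}
\def\OPT{{\mathsf{OPT}}}
\def\MVM{{\mathsf{MVM}}}
\def\Walk{{\mathsf{Walk}}}
\def\eE{{\mathbb E}}
\def\eB{{\mathbb B}}
\def\reach{\rightsquigarrow}

\begin{document}

\title{Cost-aware Targeted Viral Marketing: Approximation in Almost Linear Time on Polynomially Bounded Independent Cascade Instances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Cost-aware Targeted Viral Marketing with Multilevel Samples}
\institute{}
\maketitle

\begin{abstract}
Cost-aware Targeted Viral Marketing ($\CTVM$) asks for a seed set of maximum expected benefit within a budget, where nodes have arbitrary costs and benefits. Known sampling algorithms for it can take quadratic time on sparse networks. For the Independent Cascade model and every fixed $\epsilon>0$, we give a randomized $(1-1/e-\epsilon)$-approximation algorithm that runs in time $(m+n)e^{O(\sqrt{\log n})}$ on any network with $n$ nodes and $m$ edges, provided that two ratios are polynomially bounded: the budget over the smallest cost, and the total benefit over the optimum. In general, the time grows polylogarithmically with these ratios. The main tool is a multilevel importance sample, in which a rarely reached node appears about as often as a common one. In any directed graph with independent edges, it estimates in nearly linear time the probability that each node reaches a given sink, with small relative error for all probabilities that are at least $n^{-O(1)}$.
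\end{abstract}

\section{Introduction}

Influence Maximization ($\IM$) is the problem of choosing $k$ users of a social network who start the largest expected cascade. Kempe {\em et al.} \cite{kkt} formulated it under the Independent Cascade ($\IC$) model and obtained the ratio $1-1/e-\epsilon$. No polynomial-time algorithm exceeds $1-1/e$ by a constant unless $\mathrm P=\mathrm{NP}$ \cite{feige}. Borgs {\em et al.} \cite{borgs} introduced reverse influence sampling, which led to running time $\tilde O(k(m+n)\epsilon^{-2})$ \cite{imm}. Recently, Seddighin \cite{seddighin} and Zhang \cite{zhang} removed the factor $k$. Their results concern unit costs and unit benefits.

Nguyen {\em et al.} \cite{bct} introduced Cost-aware Targeted Viral Marketing ($\CTVM$), in which every node has its own cost and benefit. They gave a $(1-1/\sqrt e-\epsilon)$-approximation algorithm, and Li {\em et al.} \cite{tiptop} gave an almost exact method based on integer programming. Pham, Duong and Thai \cite{ivm}, whose paper is our starting point, reduced the number of samples by importance sampling. Extending \cite{skis}, they account exactly for the samples that consist of a single node and generate only the others. This saves a factor $\rho$, the probability that a sample has at least two nodes. When every node is affordable, the sampling time of these approximation algorithms is $\tilde O(k_{max}(m+n)\epsilon^{-2})$, where $k_{max}$ is the size of the largest feasible set.

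The factor $k_{max}$ has a simple cause. Take ten users of benefit 1, each at the end of its own path of $\Theta(n)$ edges of probability 1, and let each node on these paths cost the whole budget $k$. Among $\Theta(n)$ further nodes of cost 1, let $k$ have an edge of probability $10/k$ to the start of a path, $k/10$ for each path. All other benefits are zero. An expensive node earns 1, while the $k$ useful cheap nodes together earn more than 6. Here $\rho=1$, and every sample scans a whole path to find one cheap node on average. For $k=\Theta(n)$, quadratic time passes before a constant fraction of the useful nodes has been seen. In a general network, rare and common nodes alternate at every depth, so importance sampling has to act at every depth.

In this paper, we construct such a sampling method and use it to solve $\CTVM$. Let $\Gamma$ be the total benefit, $B$ the budget and $c_{min}$ the smallest cost. Our contributions are as follows.
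\begin{itemize}
\item We present \emph{multilevel importance samples}. For any directed graph with independent edges and any sink $t$, they estimate all the probabilities $r_v=\Pr[v\text{ reaches }t]$ within $\eta\max\{r_v,\omega\}$, with high probability, in time $(m+n)\eta^{-2}\log^{O(1)}(n/\eta\omega)$ (Theorem \ref{thm:rel}). For plain Monte Carlo, the corresponding bound grows linearly with $1/\omega$.
\item We prove two inequalities for directed percolation. One controls the variance of these samples (Lemma \ref{lem:hit}). The other shows that marginal benefits may be capped at a level where $n^{o(1)}$ cascades suffice to estimate all of them (Lemma \ref{lem:cap}).
\item We propose $\MVM$, an algorithm for $\CTVM$ under $\IC$. For fixed $\epsilon>0$, it returns a $(1-1/e-\epsilon)$-approximation with high probability in time
\[
(m+n)\,e^{O(\sqrt{\log n})}\,\log^{O(1)}\Big(n\cdot\frac{\Gamma}{\OPT}\cdot\frac{B}{c_{min}}\Big)
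\]
(Theorems \ref{thm:ratio} and \ref{thm:time}). This is $(m+n)^{1+o(1)}$ on \emph{polynomially bounded} instances, meaning those where both ratios are $n^{O(1)}$. Note that $\Gamma/\OPT\le n$ whenever every node is affordable. The hidden constants depend on $\epsilon$, and the time is exponential in a polynomial of $1/\epsilon$.
\end{itemize}

Several ingredients come from earlier work. Our samples use the splitting rule of the RESTART method of rare-event simulation \cite{restart}. What we add is the choice of levels, the order of the search, and a variance bound that holds on every graph. Lemma \ref{lem:hit} is a directed version, with a logarithmic loss, of an inequality that Kozma and Nitzan \cite{kn} conjectured for undirected graphs. Both percolation proofs use differential subordination of martingales \cite{burkholder} and reveal random bits continuously, in the spirit of \cite{eg}. The second also uses a correlation inequality of van den Berg, H\"aggstr\"om and Kahn \cite{bhk}. The optimization combines continuous greedy \cite{ccpv}, the guessing of marginal values of Ene and Nguyen \cite{en}, parallel threshold steps \cite{cq} and pipage rounding \cite{as}. Spaeh {\em et al.} \cite{spaeh} previously combined few adaptive rounds with simultaneous estimates of all marginals, for $\IM$ on observed cascades.

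The quantity $r_v$ is the two-terminal reliability. Feng and Guo \cite{fg} gave a fully polynomial randomized approximation scheme for it on acyclic graphs. We recall that Feng, Fu and Guo announced one for general graphs in 2026, but we have not consulted that work. Our claim concerns the nearly linear time for all nodes at once, and not polynomial-time approximability.

\textbf{Organization.} Section 2 gives the model and two probabilistic tools. Section 3 develops the multilevel samples. Section 4 describes and analyzes $\MVM$, and Section 5 concludes.

\section{Model and Problem Definitions}

Table \ref{tab:sym} lists the symbols that are used most often.

\begin{table}[h]
\caption{Table of symbols}\label{tab:sym}
\centering
\begin{tabular}{lp{4.1cm}|lp{4.3cm}}
\toprule
\textbf{Symbol} & \textbf{Meaning} & \textbf{Symbol} & \textbf{Meaning}\\
\midrule
$n,m$ & numbers of nodes and edges & $c(v),b(v)$ & cost and benefit of $v$\\
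$\eB(S)$ & expected benefit of $S$ & $\Gamma$ & $\sum_v b(v)$\\
$B,\OPT$ & budget and optimal benefit & $r_v$ & $\Pr[v\reach t]$\\
$\ell(v)$ & level of $v$ & $K$ & $4+2\ln n$\\
$F(x)$ & benefit of a fractional solution & $g_v(x,\kappa)$ & marginal benefit, capped at $\kappa$\\
\bottomrule
\end{tabular}
\end{table}

A network is a simple directed graph $G=(V,E)$ with $n\ge2$ nodes and a probability $p_e\in[0,1]$ on each edge. We use the live-edge form of the $\IC$ model \cite{kkt}, in which each edge $e$ is live independently with probability $p_e$. For nodes or node sets $X$ and $Y$, we write $X\reach Y$ if a live path, possibly of length zero, leads from $X$ to $Y$. The \emph{cascade} of $S$ is the set $\{u:S\reach u\}$, and the benefit function is
\[
\eB(S)=\sum_{u\in V}b(u)\Pr[S\reach u].
\]
We write $\eB_{G-C}$ for the benefit function after the node set $C$ is deleted, with $\eB_{G-C}(v)=0$ for $v\in C$.

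\begin{definition}[$\CTVM$]
The input is a network under the $\IC$ model, costs $c(v)>0$, benefits $b(v)\ge0$ and a budget $B$. The goal is to maximize $\eB(S)$ over the sets $S\subseteq V$ with $c(S)\le B$.
\end{definition}

A node is \emph{affordable} if $c(v)\le B$. We assume $\OPT>0$. Arithmetic operations, elementary functions and biased coin flips take unit time.

\textit{\textbf{Exposing edges.}} This device is used only in proofs. To \emph{expose} an edge, we let its probability perform a standard Brownian motion until it is absorbed at 0 (dead) or 1 (live). Edges are exposed one at a time, in an order that may depend on the past, and the remaining edges are then sampled as usual. The resulting live edges have the correct distribution. At any time, the conditional probability of an event is its probability under the current vector $p$. This is affine in each $p_e$, so it is a bounded continuous martingale.

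The second tool is from \cite{bhk}. We recall its proof, to make clear that it applies to directed graphs.

\begin{lemma}[\cite{bhk}]\label{lem:bhk}
Let $C$ be the cascade of a node $z$, and let $I_X$ be the indicator of $C\cap X=\emptyset$. For all node sets $X,Y$ and all nonnegative nondecreasing functions $f,g$ of $C$,
\[
\eE[fI_X]\,\eE[gI_Y]\le\eE[fgI_{X\cap Y}]\,\eE[I_{X\cup Y}].
\]
In particular, $f$ and $g$ are nonnegatively correlated given $u\notin C$, for any node $u$.
\end{lemma}
\begin{proof}
We use induction on the number of nodes. Let $Z=X\cap Y$. If $z\in Z$, the left side is zero. If $Z=\emptyset$, the Harris inequality bounds the left side by $\eE f\,\eE g\,\eE I_X\,\eE I_Y\le\eE[fg]\,\eE I_{X\cup Y}$.

Otherwise, let $T$ be the set of nodes outside $Z$ that have a live edge into $Z$. Its law $\nu$ is a product measure, and it is independent of the edges of $G-Z$. The set $C$ avoids $X$ exactly when the cascade in $G-Z$ avoids $(X\setminus Z)\cup T$, and then the two cascades coincide. The same holds with $Y$, $Z$ or $X\cup Y$ in place of $X$. Write $\eE'$ for expectation in $G-Z$. By induction,
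\[
\eE'[fI_{(X\setminus Z)\cup T}]\,\eE'[gI_{(Y\setminus Z)\cup T'}]\le\eE'[fgI_{T\cap T'}]\,\eE'[I_{((X\cup Y)\setminus Z)\cup T\cup T'}].
\]
Multiply by $\nu(T)\nu(T')=\nu(T\cap T')\nu(T\cup T')$ and apply the four functions theorem of Ahlswede and Daykin. \qed
\end{proof}

\section{Multilevel Importance Sampling}

In this section, we fix a sink $t$ and estimate $r_v=\Pr[v\reach t]$ for all $v$. We begin with the inequality behind the variance bound. It says that a node which rarely reaches $t$ also rarely reaches any of the nodes that often do. A union bound would give it with $n$ in place of $K$.

\begin{lemma}\label{lem:hit}
Let $\theta\in(0,1]$ and $H=\{w:r_w\ge\theta\}$. For every node $v$, we have $\Pr[v\reach H]\le Kr_v/\theta$, where $K=4+2\ln n$.
\end{lemma}
\begin{proof}
Let $\lambda=\theta/(2+\ln n)$. The claim is trivial if $r_v\ge\lambda$, so assume $r_v<\lambda$. We repeatedly expose an edge whose tail is known to be reachable from $v$. Let $M$ be the conditional probability of $v\reach t$. We stop at the first time $\tau$ at which $M=\lambda$ or no such edge is left. Since $M$ is a martingale, $\Pr[M_\tau=\lambda]\le r_v/\lambda$.

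Fix $w\in H$, and let $N$ be the conditional probability of $\{v,w\}\reach t$. Let $M'$ and $N'$ be the derivatives with respect to the probability of the edge $e$ being exposed. For any set $X\ni v$, the edge $e$ is pivotal for $X\reach t$ exactly when, without $e$, the head of $e$ reaches $t$ and $X$ does not. This event shrinks as $X$ grows, so $0\le N'\le M'$.

Up to time $\tau$ we have $M\le\lambda$. Hence the second derivative of $U=(M+\lambda)e^{-N/\lambda}$ with respect to $p_e$ is
\[
e^{-N/\lambda}\Big(-\frac{2M'N'}{\lambda}+\frac{(M+\lambda)N'^2}{\lambda^2}\Big)\le0 .
\]
Thus $U$ is a bounded supermartingale up to $\tau$, and $\eE[\lambda e^{-N_\tau/\lambda}]\le(r_v+\lambda)e^{-N_0/\lambda}$. The variable $Y=(N_0-N_\tau)/\lambda$ has mean zero, so
\[
\eE[e^Y-1-Y]\le r_v/\lambda .
\]
The expression in brackets is nonnegative. If $N_\tau=0$, then $Y\ge\theta/\lambda=2+\ln n$ and the expression is at least $n$. Therefore $\Pr[N_\tau=0]\le r_v/(n\lambda)$.

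If $M_\tau<\lambda$, the cascade of $v$ has been determined and $M_\tau=0$. If this cascade contains $w$, then $N_\tau=M_\tau=0$. Summing over $w\in H$ gives $\Pr[v\reach H]\le2r_v/\lambda$. \qed
\end{proof}

Until Theorem \ref{thm:rel}, we assume that every edge has probability at least $1/2$.

\begin{definition}
A \emph{$J$-leveling} is a map $\ell:V\to\{0,\dots,J\}$ with $\ell(t)=0$ such that $r_v\le4\cdot2^{-\ell(v)}$ for all $v$, and $r_v\ge2^{-\ell(v)}$ whenever $\ell(v)<J$.
\end{definition}

For every edge $(v,w)$ we have $\ell(v)\le\ell(w)+3$. This is trivial if $\ell(w)=J$. Otherwise it follows from $r_v\ge r_w/2$, which holds by the Harris inequality.

The \emph{ordinary search} starts with $t$ as its only pending node. In each step, it \emph{scans} a pending node of the highest level, with ties broken by a fixed rule. A scan flips the coins of the incoming edges of that node and makes every newly found tail pending. Thus the rarest nodes are scanned first. A node $v$ is scanned at most once, and this happens with probability $r_v$.

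A \emph{state} $\chi$ is the history of the search so far. Its level $\ell(\chi)$ is the highest level of a pending node, or $-1$ if there is none. One scan raises the level by at most 3.

Algorithm \ref{alg:walk} makes copies of the search whenever the level rises. Each copy has a \emph{floor} and ends when the level falls below it. We call each invocation a \emph{walker}. A \emph{multilevel sample} is one run of $\Walk(\chi_0,0)$, where $\chi_0$ is the initial state. We let $N_v$ be the number of times that $v$ is scanned in it.

\begin{algorithm}[h]
\SetNlSty{text}{}{.}
\KwIn{A state $\chi$ and a floor $a\le\ell(\chi)$}
\While{$\ell(\chi)\ge a$}{
 $j\leftarrow\ell(\chi)$\\
 Scan the next node with fresh coins and update $\chi$\\
 \For{$i=j+1$ to $\ell(\chi)$}{
  Call $\Walk(\chi,i)$ independently $2^{i-j-1}$ times, restoring $\chi$ after each call
 }
}
\caption{$\Walk(\chi,a)$}\label{alg:walk}
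\end{algorithm}

\begin{lemma}\label{lem:mean}
Let $\chi'$ be a state that extends or equals $\chi$, and let $\mu$ be the lowest level of the states from $\chi$ to $\chi'$ inclusive. In $\Walk(\chi,a)$, including its recursive calls, the expected number of scans made from state $\chi'$ is $2^{\ell(\chi')-\mu}\Pr[\chi'\mid\chi]$ if $\mu\ge a$, and zero otherwise. In particular, $\eE N_v=2^{\ell(v)}r_v\le4$.
\end{lemma}
\begin{proof}
All floors are at least $a$, which settles the case $\mu<a$. For $\mu\ge a$, we prove the following by induction on the length of $\chi'$: for $\mu\le i\le\ell(\chi')$, the expected number of walkers at $\chi'$ with floor at most $i$ is $2^{i-\mu}\Pr[\chi'\mid\chi]$. This is clear for $\chi'=\chi$.

Consider a transition from level $j$ to level $j'$. Every walker makes it with the probability that it has in the ordinary search. If $\mu\le j'\le j$, exactly the walkers with floor at most $j'$ remain, and the claim persists. If $a\le j'<\mu$, only the original walker remains, because all its copies have floors above $\mu$. This gives the claim with the new minimum $j'$. Finally, if $j<i\le j'$, each walker turns into $1+\sum_{h=j+1}^{i}2^{h-j-1}=2^{i-j}$ walkers with floor at most $i$, while the counts for $i\le j$ are unaffected.

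For the last statement, take $\chi=\chi_0$, so that $\mu=0$, and sum over the states from which $v$ is scanned. \qed
\end{proof}

So a multilevel sample examines at most $4m$ edges in expectation, although it scans every node of level below $J$ at least once in expectation. The next bound does not depend on how often the level rises and falls.

\begin{lemma}\label{lem:var}
For every node $v$, we have $\eE N_v^2\le4+512KJ$.
\end{lemma}
\begin{proof}
Let $h(\chi)$ be the probability that the ordinary search, continued from $\chi$, goes on to scan $v$. Let $\varphi_i(\chi)$ be the probability that it does so before its level first falls below $i$. By Lemma \ref{lem:mean}, a call $\Walk(\chi,i)$ scans $v$ at most $2^{\ell(v)-i}\varphi_i(\chi)$ times in expectation.

We first show that
\begin{align}
h(\chi)\le4K\,2^{\ell(\chi)-\ell(v)}.\label{eq:h}
\end{align}
If $\ell(\chi)=J$, the right side exceeds 1. Otherwise every pending node $w$ has $r_w\ge2^{-\ell(\chi)}$. To be scanned later, $v$ must reach a pending node through edges that have not been examined, and these have their original law. Lemma \ref{lem:hit} gives $h(\chi)\le Kr_v2^{\ell(\chi)}$, which implies \eqref{eq:h}.

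Let $\chi_0,\chi_1,\dots$ be the states of the ordinary search, and let $T_i$ be the set of times $s$ with $\ell(\chi_{s-1})<i\le\ell(\chi_s)$. The excursions to levels at least $i$ are disjoint, and $v$ is scanned at most once. Hence
\begin{align}
\eE\sum_{s\in T_i}\varphi_i(\chi_s)\le r_v.\label{eq:exc}
\end{align}
At such a transition, a walker creates at most 4 copies with floor $i$. Also $\ell(\chi_s)\le i+2$, so \eqref{eq:h} gives $h(\chi_s)\le16K2^{i-\ell(v)}$.

Now consider two distinct scans of $v$ in a multilevel sample. Neither is in the history of the other. After their last common scan, their histories continue in different walkers, at least one of which is a newly created copy. We can therefore bound the number of pairs as follows. For each scan of $v$, count the scans of $v$ inside those recursive calls that were started along its history and do not contain it. Given that history, these calls use independent coins. By Lemma \ref{lem:mean}, each history leading to a scan of $v$ occurs in expectation $2^{\ell(v)}$ times as often as in the ordinary search. Therefore
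\begin{align*}
\eE\binom{N_v}{2}&\le2^{\ell(v)}\sum_{i=1}^{J}4\cdot2^{\ell(v)-i}\;\eE\sum_{s\in T_i}\varphi_i(\chi_s)h(\chi_s)\\
&\le64KJ\,2^{\ell(v)}r_v\le256KJ,
\end{align*}
where the second line uses \eqref{eq:exc}. Finally, $N_v^2=N_v+2\binom{N_v}{2}$. \qed
\end{proof}

A leveling is not known in advance, but it can be computed one level at a time.

\begin{theorem}[All reliabilities]\label{thm:rel}
Given a network with arbitrary edge probabilities, a node $t$ and $\eta,\omega,\delta\in(0,1/2]$, one can compute numbers $\hat r_v\ge0$ such that, with probability at least $1-\delta$,
\[
|\hat r_v-r_v|\le\eta\max\{r_v,\omega\}\quad\text{for all }v\in V .
\]
The running time is $O\big((m+n)\eta^{-2}\log^6\frac{n}{\eta\omega\delta}\big)$.
\end{theorem}
\begin{proof}
Write $\Lambda=\log\frac{n}{\eta\omega\delta}$. Delete the edges with $p_e<\eta\omega/(2m)$, which lowers each $r_v$ by at most $\eta\omega/2$. Replace each remaining edge by a path of $O(\Lambda)$ edges whose probabilities lie in $[1/2,1]$ and have product $p_e$. The new graph has size $m'=O((m+n)\Lambda)$, and its value of $K$ is $O(\Lambda)$.

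Suppose that a $J$-leveling with $J=O(\Lambda)$ is known. We keep the pending nodes in one stack per level and restore states by undoing changes. Every walker makes at least one scan. By Lemma \ref{lem:mean}, a multilevel sample then takes expected time $O(m'\Lambda)$.

For an accuracy $\eta'$, average $2^{-\ell(v)}N_v$ over a batch of $O(\Lambda^2/\eta'^2)$ samples. By Lemmas \ref{lem:mean} and \ref{lem:var} and Chebyshev's inequality, the average is within $\eta'2^{-\ell(v)}$ of $r_v$ with probability at least $0.9$. Abort a batch, and let it report zeros, if it exceeds ten times the bound on its expected time. This has probability at most $0.1$. The medians over $O(\Lambda)$ batches are then accurate for all nodes, except with probability $\delta/(2+\log_2(1/\omega))$. This takes time $O(m'\Lambda^4/\eta'^2)$.

The zero map is a $0$-leveling. Given a $J$-leveling, we compute estimates with $\eta'=1/2$. A node $v\ne t$ of level $J$ moves to level $J+1$ if its estimate is below $\frac32\cdot2^{-J}$. A node that moves has $r_v\le4\cdot2^{-J-1}$, and a node that stays has $r_v\ge2^{-J}$. So the result is a $(J+1)$-leveling.

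At $J=\lceil\log_2(1/\omega)\rceil$ we have $2^{-\ell(v)}\le\max\{r_v,\omega\}$ for all $v$. A last round of estimates with $\eta'=\eta/2$ completes the proof. \qed
\end{proof}

\begin{corollary}[All benefits]\label{cor:ben}
For any $C\subseteq V$, with the same time bound and confidence, one can estimate $\eB_{G-C}(v)$ within $\eta\max\{\eB_{G-C}(v),\omega\Gamma\}$ for all $v$.
\end{corollary}
\begin{proof}
Put $\eta'=\eta/2$. Add to $G-C$ a sink $t$ and edges $(u,t)$ of probability $\eta'b(u)/\Gamma$. A cascade of total benefit $Z$ reaches $t$ with probability between $(1-\eta')\eta'Z/\Gamma$ and $\eta'Z/\Gamma$. So $\Gamma r_v/\eta'$ lies between $(1-\eta')\eB_{G-C}(v)$ and $\eB_{G-C}(v)$. Apply Theorem \ref{thm:rel} with $\eta'$ and $\eta'\omega$ in place of $\eta$ and $\omega$. \qed
\end{proof}

\section{Multilevel Sample-based Viral Marketing Algorithm}

We now present Multilevel sample-based Viral Marketing ($\MVM$). It builds a fractional solution from capped marginal benefits and then rounds it. Fix $\epsilon\in(0,1)$, and put
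\begin{align}
q=\Big\lceil\frac{28}{\epsilon}\Big\rceil,\quad\xi=\frac1q,\quad D=\frac{32}{\xi^2},\quad
\pi=\frac{\xi^2}{4}\exp\Big(-1-\frac D2-\sqrt{2D\ln(nD)}\Big).\label{eq:par}
\end{align}
Thus $1/\pi=e^{O_\epsilon(\sqrt{\log n})}$.

The algorithm takes a number $L\ge\log_2\big(n\cdot\frac{\Gamma}{\OPT}\cdot\frac B{c_{min}}\big)$ as input. If no lower bound on $\OPT$ is known, one is found as follows. Apply Corollary \ref{cor:ben} with $C=\emptyset$, $\eta=1/2$ and failure probability $\delta\omega$, for $\omega=1/2,1/4,\dots$, until an affordable node has an estimate of at least $2\omega\Gamma$. With probability at least $1-\delta$, this ends with $\OPT/(8n)\le\omega\Gamma\le\OPT$, because some affordable node has benefit at least $\OPT/n$.

For $x\in\mathbb R_{\ge0}^V$, let $S_x$ contain each $v$ independently with probability $1-e^{-x_v}$, and let $C_x$ be its cascade. With $R_u=\{v:v\reach u\}$ and $x(R)=\sum_{v\in R}x_v$, define
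\begin{align*}
F(x)&=\eE\,\eB(S_x)=\sum_ub(u)\,\eE\big[1-e^{-x(R_u)}\big],\\
g_v(x,\kappa)&=\eE\min\{\eB_{G-C_x}(v),\kappa\}.
\end{align*}
Given $C_x$, the edges of $G-C_x$ have their original law, and every live path to a node outside $C_x$ avoids $C_x$. Hence
\begin{align}
\eB_{G-C_x}(v)=\sum_ub(u)\Pr[u\notin C_x,\ v\in R_u\mid C_x].\label{eq:res}
\end{align}
It follows that $\partial F/\partial x_v=g_v(x,\infty)\ge g_v(x,\kappa)\ge0$. Since $\eB_{G-C}(v)$ is nonincreasing in $C$, the function $g_v(x,\kappa)$ is nonincreasing in $x$.

\textit{\textbf{Algorithm description.}} $\MVM$ repeats the trial in Algorithm \ref{alg:trial}. A trial has $q$ \emph{slots} for expensive nodes and a vector $y$ for cheap nodes, whose cost is $c(y)=\sum_vc(v)y_v$. To \emph{guess} a value means to choose it uniformly at random from its range. Each trial first guesses:
\begin{itemize}
\item a power of two $W\in[2^{-L}\Gamma,2\Gamma]$, which stands for $\OPT$;
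\item a power of two $\bar c\in[c_{min},2B]$, which bounds the cost of a cheap node;
\item a budget $B_0$ for the cheap nodes, either $0$ or a power of $1+\xi$ in $[c_{min}/2,B]$.
\end{itemize}
If $B_0>0$, we put $\tau_v=c(v)W/B_0$ and $d_0=\xi^3B_0/(n\bar c)$. In that case, \emph{a phase ends as soon as $c(y)$ has grown by $\xi B_0$ in it}, and the last raise is shortened to meet this limit exactly.

\begin{algorithm}[h]
\SetNlSty{text}{}{.}
\KwIn{A $\CTVM$ instance, $L$, and the parameters \eqref{eq:par}}
\KwOut{A candidate set $S$}
Guess $W,\bar c,B_0$, and set $x\leftarrow0$, $y\leftarrow0$\\
\For{phase $j=1$ to $q$}{
 \For{slot $i=1$ to $q$}{
  Estimate $g_v(x,W)$ within $\xi^2W$ for all $v$\\
  Guess $a\in\{0,\xi^2W,2\xi^2W,\dots,W,\infty\}$\\
  Let $v_{ij}$ be the cheapest affordable node with estimate at least $a$, if there is one, and add $\xi$ to $x_{v_{ij}}$
 }
 \If{$B_0>0$}{
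  \For{$\theta=1,1-\xi,\dots,\xi$}{
   $U\leftarrow\{v:c(v)\le\bar c\}$, $d\leftarrow0$\\
   \While{$U\ne\emptyset$}{
    Estimate $g_v(x,2\tau_v/\pi)$ within $\xi\tau_v$ for all $v$\\
    Remove from $U$ each $v$ whose estimate is below $\theta\tau_v$\\
    $\Delta\leftarrow d_0+\xi d$, $d\leftarrow d+\Delta$\\
    Raise $x_v$ and $y_v$ by $\Delta$ for all $v\in U$
   }
  }
 }
}
\Return the rounded set $S$
\caption{One trial of $\MVM$}\label{alg:trial}
\end{algorithm}

The rounding has three steps.
\begin{enumerate}
\item Replace each $y_v$ by $\min\{y_v,1\}$. While two coordinates $v,w$ are fractional, move $y$ along the direction $\mathbf e_v/c(v)-\mathbf e_w/c(w)$ to one of the two ends of its segment in the unit cube, at random and with mean displacement zero. Put the support of the final vector into $S$.
\item For each slot $i$, choose $j$ uniformly and independently, and let the slot hold $v_{ij}$ if this node exists.
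\item Discard two uniformly random slots, and add the nodes of the others to $S$.
\end{enumerate}
$\MVM$ runs $\Theta_\epsilon(L^3\log(2/\delta))$ trials and discards the infeasible candidates. It estimates the benefit of each remaining candidate within $\xi\OPT$ and returns the one with the largest estimate, or $\emptyset$ if none remains. For this estimate, it adds a node of benefit zero with edges of probability 1 to the candidate, and applies Corollary \ref{cor:ben} with $\eta=\xi$ and $\omega=2^{-L}$.

\textit{\textbf{Theoretical analysis.}} We first show how the capped marginals are estimated.

\begin{lemma}\label{lem:est}
Given $x$, caps $\kappa_v\ge2^{-L}\Gamma$ and $\eta,\delta\in(0,1/2]$, one can compute for all $v$ a number in $[0,\kappa_v]$ within $\eta\kappa_v$ of $g_v(x,\kappa_v)$, with probability at least $1-\delta$, in time $(m+n)\eta^{-4}\big(L+\log\frac1{\eta\delta}\big)^{O(1)}$.
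\end{lemma}
\begin{proof}
Simulate $O(\eta^{-2}\log(n/\delta))$ independent cascades $C_x$. For each, apply Corollary \ref{cor:ben} with accuracy $\eta/2$ and $\omega=2^{-L}$, and cap the estimate for $v$ at $\kappa_v$. The result is within $\eta\kappa_v/2$ of $\min\{\eB_{G-C_x}(v),\kappa_v\}$. Average over the cascades, and apply Hoeffding's inequality and a union bound. \qed
\end{proof}

The caps matter because a cheap node may have a very large residual benefit on a rare cascade. Each node of the optimal solution could have its own rare event, and a few cascades would miss almost all of these events. The next lemma shows that they can be ignored. A union bound would require each to have probability about $1/n$, whereas $\pi=n^{-o(1)}$.

\begin{lemma}[Capping]\label{lem:cap}
Let $O\subseteq V$, and suppose that $\Pr[\eB_{G-C_x}(v)>\kappa_v]\le\pi$ for every $v\in O$. Then
\[
\sum_{v\in O}g_v(x,\kappa_v)\ge(1-\xi)\,\eB(O)-F(x).
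\]
\end{lemma}
\begin{proof}
Add a node $z$ with edges $(z,v)$ of probability $1-e^{-x_v}$, so that $C=C_x\cup\{z\}$ is the cascade of $z$. Let $\mathcal E_v$ be the event $\eB_{G-C_x}(v)>\kappa_v$. Its indicator is a nonincreasing function of $C$.

Fix $u\in V$, and put $\mu=\Pr[u\in C]$. We repeatedly expose an edge whose head is known to reach $u$, until none is left. This determines $R_u$ and whether $u\in C$. Let $Q$ be the conditional probability of $u\notin C$, and let $Y_v$ be that of $\{u\notin C\}\cap\mathcal E_v$. Call the exposure \emph{bad} if it ends with $u\notin C$ and $Y_v>\xi$ for some $v\in O$. We claim that
\begin{align}
\Pr[\text{bad}]\le\xi\mu.\label{eq:bad}
\end{align}
This is clear if $Q\le\xi/4$ initially, so assume otherwise. We may also ignore each $v$ for which $Y_v$ is initially zero, since it then stays zero.

\emph{Comparing the martingales.} Let $e=(w',w)$ be the edge being exposed, and let $C^0$ be the cascade of $z$ without $e$. Recall that $w$ is known to reach $u$. If $e$ is live, then $u\notin C$ holds exactly when $u,w'\notin C^0$, and in that case $C=C^0$. Therefore
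\[
Q=Q^0(1-p_e\alpha),\qquad Y_v=Y_v^0(1-p_e\alpha_v).
\]
Here $Q^0$ and $Y_v^0$ are the values at $p_e=0$, and in the graph without $e$,
\[
\alpha=\Pr[w'\in C\mid u\notin C],\qquad\alpha_v=\Pr[w'\in C\mid u\notin C,\ \mathcal E_v].
\]
Lemma \ref{lem:bhk}, applied with the current edge probabilities to the indicators of $w'\in C$ and of the complement of $\mathcal E_v$, gives $\alpha_v\le\alpha$. So, if $\beta$ is the Brownian motion that drives the exposure,
\[
dQ=-\sigma Q\,d\beta,\qquad dY_v=-\sigma_vY_v\,d\beta,\qquad0\le\sigma_v\le\sigma,
\]
where $\sigma=\alpha/(1-p_e\alpha)$ and $\sigma_v=\alpha_v/(1-p_e\alpha_v)$.

\emph{Stopping.} Let $A=\int\sigma^2ds$. Let $\tau$ be the first time at which $Q=\xi/4$, or $A=D$, or the exposure ends. Up to $\tau$ we have $\sigma\le1/Q\le4/\xi$, so each $Y_v$ stays positive.

Since $1-Q$ is a nonnegative martingale, $\Pr[Q_\tau=\xi/4]\le2\mu$. Hence
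\begin{align}
\Pr[Q_\tau=\xi/4\text{ and }u\notin C]\le\xi\mu/2.\label{eq:b1}
\end{align}
By It\^o's formula, $d\ln Q=-\sigma\,d\beta-\frac12dA$. Thus
\[
\eE A_\tau\le2\,\eE\ln\frac1{Q_\tau}\le2\,\eE\frac{1-Q_\tau}{Q_\tau}\le\frac{8\mu}{\xi},
\]
and Markov's inequality gives
\begin{align}
\Pr[A_\tau=D]\le\xi\mu/4.\label{eq:b2}
\end{align}

\emph{Controlling all nodes at once.} The continuous martingale $X_v=\int(\sigma-\sigma_v)\,d\beta$, stopped at $\tau$, has quadratic variation at most $A_\tau\le D$. By Doob's inequality, it reaches 1 with probability at most $\eE A_\tau$. Given that it does, the exponential martingale inequality shows that it rises by a further $\gamma=\sqrt{2D\ln(nD)}$ with probability at most $e^{-\gamma^2/(2D)}=1/(nD)$. So
\begin{align}
\Pr[\text{some }X_v\text{ reaches }1+\gamma]\le n\cdot\frac{8\mu}{\xi}\cdot\frac1{nD}=\frac{\xi\mu}4.\label{eq:b3}
\end{align}
Suppose that $u\notin C$ and that none of the events in \eqref{eq:b1}--\eqref{eq:b3} occurs. Then the exposure ends at $\tau$, with $Q=1$. We have
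\[
d\ln(Y_v/Q)=dX_v+\tfrac12(\sigma^2-\sigma_v^2)\,ds,
\]
and initially $Y_v/Q\le4\pi/\xi$. So at the end $Y_v\le(4\pi/\xi)e^{1+\gamma+D/2}=\xi$. This proves \eqref{eq:bad}.

\emph{Summing over $u$.} With probability at least $\Pr[O\reach u]-(1+\xi)\mu$, the exposure is not bad, $u\notin C$, and $R_u$ contains a node of $O$. In that case choose such a node $v$. Given the exposure, $\mathcal E_v$ fails with probability at least $1-\xi$. Therefore
\[
\sum_{v\in O}\Pr[u\notin C,\ v\in R_u,\ \text{not }\mathcal E_v]\ge(1-\xi)\Pr[O\reach u]-\mu .
\]
Multiply by $b(u)$ and sum over $u$. The right side becomes $(1-\xi)\eB(O)-F(x)$. By \eqref{eq:res}, the left side becomes $\sum_{v\in O}\eE[\eB_{G-C_x}(v)\mathbf 1\{\text{not }\mathcal E_v\}]$, which is at most $\sum_{v\in O}g_v(x,\kappa_v)$. \qed
\end{proof}

From now on, let $O$ be an optimal solution. Let $o_1,o_2,\dots$ be its $\min\{q,|O|\}$ most expensive nodes, and let $O'$ be the set of its other nodes. A trial is \emph{correct} if all its estimates have the stated accuracy and its guesses are as follows.
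\begin{itemize}
\item $\OPT\le W<2\OPT$.
\item If $O'=\emptyset$, then $B_0=0$. Otherwise $B_0\le c(O')<(1+\xi)B_0$ and $\bar c/2<\max_{v\in O'}c(v)\le\bar c$.
\item In slot $i$, the guess $a$ is the current estimate for $o_i$, rounded down to a multiple of $\xi^2W$. If $o_i$ does not exist, then $a=\infty$.
\end{itemize}
With these guesses, all caps are at least $\OPT\cdot c_{min}/B\ge2^{-L}\Gamma$, so Lemma \ref{lem:est} applies. Also $c(v_{ij})\le c(o_i)$ whenever $o_i$ exists.

\begin{lemma}\label{lem:frac}
A correct trial ends with $F(x)\ge(1-1/e-23\xi)\OPT$.
\end{lemma}
\begin{proof}
Let $x$ and $x'$ be the vectors at the start and at the end of a phase, and let $T=(1-21\xi)\OPT$. We show that
\begin{align}
F(x')-F(x)\ge\xi(1-\xi)\big(T-F(x')\big).\label{eq:phase}
\end{align}

\emph{Slots.} When $v_{ij}$ is chosen, its partial derivative is at least $g_{o_i}(x',W)-3\xi^2W$. This allows for two estimation errors and the rounding of $a$. Adding $\xi$ to a coordinate increases $F$ by $1-e^{-\xi}\ge\xi(1-\xi)$ times that derivative. So the slots gain at least
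\begin{align}
\xi(1-\xi)\Big(\sum_ig_{o_i}(x',W)-3\xi W\Big).\label{eq:slots}
\end{align}

\emph{Cheap nodes.} Assume $O'\ne\emptyset$, and put $\kappa_v=2\tau_v/\pi$. Let $\theta^*$ be the threshold at which the spending limit is reached, or $\theta^*=0$ if it is not reached.

At a threshold $\theta$, every raise of a node $v$ except its last is followed by a test that $v$ passes. By monotonicity, $\partial F/\partial x_v\ge(\theta-\xi)\tau_v$ throughout such a raise. It therefore gains at least $(\theta-\xi)W/B_0$ per unit of cost. The last raise of $v$ is at most $d_0$ plus $\xi$ times its total raise at this threshold. Over the whole phase, last raises thus cost at most $qn\bar cd_0+\xi\cdot\xi B_0=2\xi^2B_0$. So the cheap nodes gain at least
\[
\max\{\theta^*-\xi,0\}\,(\xi-2\xi^2)W\ge\xi(\theta^*-3\xi)W .
\]
If $\theta^*=1$, this already gives \eqref{eq:phase}.

Otherwise, the loop for the threshold $\theta^*+\xi$ ran until $U$ was empty. So every $v\in O'$ satisfies
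\begin{align}
g_v(x',\kappa_v)\le(\theta^*+2\xi)\tau_v\le2\tau_v.\label{eq:small}
\end{align}
Since $\sum_{v\in O'}\tau_v\le(1+\xi)W$, these values sum to at most $(\theta^*+4\xi)W$. Hence the cheap nodes gain at least
\begin{align}
\xi\Big(\sum_{v\in O'}g_v(x',\kappa_v)-7\xi W\Big).\label{eq:cheap}
\end{align}
This bound also holds when $O'=\emptyset$.

\emph{Combining the gains.} By \eqref{eq:small} and Markov's inequality, $\Pr[\eB_{G-C_{x'}}(v)>\kappa_v]\le\pi$ for $v\in O'$. The cap $W$ is never exceeded for $o_i$, because $\eB(o_i)\le\OPT$. So Lemma \ref{lem:cap} gives
\[
\sum_ig_{o_i}(x',W)+\sum_{v\in O'}g_v(x',\kappa_v)\ge(1-\xi)\OPT-F(x').
\]
The gain of the cheap nodes is nonnegative, so \eqref{eq:cheap} remains a lower bound after multiplication by $1-\xi$. Adding \eqref{eq:slots} and using $W<2\OPT$ gives \eqref{eq:phase}.

By \eqref{eq:phase}, we have $T-F(x')\le(T-F(x))/(1+\xi-\xi^2)$. After $q$ phases, $T-F\le Te^{-1+2\xi}\le T(1/e+2\xi)$, and the lemma follows. \qed
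\end{proof}

\begin{lemma}\label{lem:round}
In a correct trial, the set $S$ is always feasible, and $\eE\,\eB(S)\ge(1-2\xi)F(x)$, where the expectation is over the rounding.
\end{lemma}
\begin{proof}
If $O'=\emptyset$, feasibility follows from $c(v_{ij})\le c(o_i)$. Otherwise $c(y)\le B_0\le c(O')$. The moves of step 1 preserve $c(y)$ and leave at most one fractional coordinate, so the support costs at most $c(O')+\bar c$. Each $o_i$ costs more than $\bar c/2$. So the $q-2$ remaining slots cost at most $\sum_ic(o_i)-\bar c$, and $c(S)\le c(O)\le B$.

Fix $R\subseteq V$. The function $\prod_{v\in R}(1-y_v)$ is concave along every direction used in step 1, so its expectation does not increase. It equals 1 if the final support misses $R$. Hence the support misses $R$ with probability at most $e^{-y(R)}$, where $y$ is the vector before rounding.

Slot $i$ misses $R$ with probability $1-s_i\le e^{-s_i}$, where $s_i=\xi\,|\{j:v_{ij}\in R\}|$. These choices are independent, and $x(R)=y(R)+\sum_is_i$. So $R$ is hit before step 3 with probability at least $1-e^{-x(R)}$. A given slot survives step 3 with probability $1-2\xi$. Thus $\Pr[S\cap R\ne\emptyset]\ge(1-2\xi)(1-e^{-x(R)})$. Average over $R=R_u$ and sum with weights $b(u)$. \qed
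\end{proof}

\begin{theorem}[Approximation ratio]\label{thm:ratio}
Let $\epsilon,\delta\in(0,1)$. On every $\CTVM$ instance under $\IC$ with $L\ge\log_2\big(n\cdot\frac\Gamma\OPT\cdot\frac B{c_{min}}\big)$, $\MVM$ returns a feasible set. With probability at least $1-\delta$, its benefit is at least $(1-1/e-\epsilon)\OPT$.
\end{theorem}
\begin{proof}
At each threshold, $d$ equals $d_0$ after the first raise and then grows by a factor of at least $1+\xi$ per iteration. The loop ends by the time $d\ge\xi B_0/c_{min}$. So a trial computes $O_\epsilon(L)$ rounds of estimates, whatever its guesses are. We choose their failure probabilities to have sum at most $1/2$.

The three initial guesses each have $O_\epsilon(L)$ options. Each of the $q^2$ later guesses is right with probability exactly $1/(q^2+2)$, given the past. Hence a trial is correct with probability $\Omega_\epsilon(L^{-3})$.

By Lemmas \ref{lem:frac} and \ref{lem:round}, a correct trial yields a feasible set of expected benefit at least $(1-1/e-25\xi)\OPT$. This benefit never exceeds $\OPT$, so it is at least $(1-1/e-26\xi)\OPT$ with probability at least $\xi$. Some trial therefore yields such a set, except with probability $\delta/2$. We make the final estimates accurate except with total probability $\delta/2$. The selection then loses at most $2\xi\OPT$, and $28\xi\le\epsilon$. \qed
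\end{proof}

\begin{theorem}[Running time]\label{thm:time}
For fixed $\epsilon$, $\MVM$ runs in time
\[
(m+n)\,e^{O_\epsilon(\sqrt{\log n})}\,\big(L+\log(1/\delta)\big)^{O(1)}.
\]
If $\Gamma/\OPT$, $B/c_{min}$ and $1/\delta$ are $n^{O(1)}$, we can take $L=O(\log n)$, and the time is $(m+n)^{1+o(1)}$.
\end{theorem}
\begin{proof}
There are $O_\epsilon(L^3\log(2/\delta))$ trials. Each runs the procedure of Lemma \ref{lem:est} $O_\epsilon(L)$ times, with $\eta=\xi^2$ or $\eta=\pi\xi/2$, and the time of this procedure does not depend on the caps. Each update of $x$ takes time $O(n)$, as does the rounding. Each candidate needs one application of Corollary \ref{cor:ben}. The bound follows from $1/\pi=e^{O_\epsilon(\sqrt{\log n})}$. \qed
\end{proof}

\section{Conclusion}

We have shown that importance sampling can be applied at every depth of a reverse search, at polylogarithmic overhead. This gives nearly linear-time relative estimates of all reachability probabilities to a sink that are at least $n^{-O(1)}$. For fixed $\epsilon$, it gives a $(1-1/e-\epsilon)$-approximation for $\CTVM$ under $\IC$ in almost linear time on polynomially bounded instances.

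The results are theoretical. We have run no experiments, and the constants in $\MVM$ are large. Two questions remain. The factor $e^{O(\sqrt{\log n})}$ comes only from Lemma \ref{lem:cap}, and we do not know whether that lemma holds with $1/\pi$ polylogarithmic in $n$. It would also be useful to make the dependence on $1/\epsilon$ polynomial.

\end{document}
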